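\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\E}{\mathbb E}\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}\newcommand{\A}{\mathfrak A}
\newcommand{\cE}{\mathcal E}\newcommand{\cB}{\mathcal B}\newcommand{\cM}{\mathcal M}
\newcommand{\bx}{\bm x}\newcommand{\bof}{\bm f}\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}\newcommand{\be}{\bm e}\newcommand{\ba}{\bm a}
\newcommand{\bd}{\bm d}\newcommand{\bl}{\bm\ell}\newcommand{\bxi}{\bm\xi}
\newcommand{\bphi}{\bm\phi}\newcommand{\bbeta}{\bm\beta}\newcommand{\bgamma}{\bm\gamma}
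\newcommand{\bA}{\bm A}\newcommand{\bB}{\bm B}\newcommand{\bG}{\bm G}
\newcommand{\bH}{\bm H}\newcommand{\bI}{\bm I}\newcommand{\bQ}{\bm Q}
\newcommand{\bR}{\bm R}\newcommand{\bU}{\bm U}\newcommand{\bW}{\bm W}
\newcommand{\bL}{\bm\Lambda}\newcommand{\bGa}{\bm\Gamma}
\newcommand{\bSi}{\bm\Sigma}\newcommand{\bD}{\bm\Delta}
\newcommand{\hV}{\hat{\bm V}}\newcommand{\hxi}{\hat{\bm\xi}}\newcommand{\tf}{\tilde{\bm f}}

\title{Minimax Rates for the Sparse VAR Component of a Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a sparse vector autoregression (VAR) can be estimated when it is the idiosyncratic component of a factor model. Consider $N$ series of length $T$, rows with $k$ non-zero coefficients, and idiosyncratic autocovariances with absolute row sums of order $k_\xi$. Krampe and Margaritella bound the cost of estimating the factors by $kk_\xi/N$ per coefficient. We reduce this to $\min\{\sqrt k\,k_\xi/N,\,N^{-1/2}\}$ for their two-step lasso, and we prove that no estimator does better. If only the contemporaneous covariance is restricted, the same rate is optimal for a VAR(1). With two or more lags a further term is then unavoidable, and an instrumental variable estimator attains it. The results cover approximate sparsity and all losses between $\ell_1$ and $\ell_2$. They need only slightly more than four moments, and the rates contain no polynomial tail term.
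\end{abstract}

\section{Introduction}
Large panels of time series are commonly described by splitting each series into two latent parts. The \textit{common component} is driven by a few factors and can be recovered by principal component analysis (PCA), see \citet{sw} and \citet{bai}. The \textit{idiosyncratic component} carries the remaining dependence, and a sparse VAR is a natural model for it. This suggests removing the factors by PCA and then running the lasso on the residuals. If the idiosyncratic component were observed and Gaussian, a row with $k$ non-zero coefficients could be estimated with $\ell_1$-error of order $k\sqrt{\log(N)/T}$ \citep{bm}. The question is how much is lost because it is latent.

\citet{km}, KM from here on, answer with an upper bound.\footnote{All references to KM concern the arXiv version.} Let $k_\xi$ bound the absolute row sums of the idiosyncratic covariance matrix. Under exact sparsity and with enough moments, their main result, Theorem~2, states the $\ell_1$-rate
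\[
k\Big[\sqrt{\log(N)/T}+k\,k_\xi/N\Big].
\]
In this paper we find the minimax rate. If $k_\xi$ also bounds the lagged covariances that enter the regression, it is
\begin{equation}\label{eq.intro}
k\Big[\sqrt{\log(N)/T}+\min\big\{\sqrt k\,k_\xi/N,\;1/\sqrt N\big\}\Big],
\end{equation}
and the two-step lasso attains it. The cost of the first step is thus smaller by a factor of at least $\sqrt k$. What is left of it is a failure of identification: there are two models with the same law whose coefficients are this far apart. The assumptions stated in KM restrict lag zero only, and we solve that case as well. For a VAR(1) the minimax rate is again \eqref{eq.intro}. For a VAR of higher order, $k_\xi/N$ in \eqref{eq.intro} has to be replaced by $k_\xi/N+\sqrt{\log(N)/T}$. In particular, the bound of KM cannot hold in general without a condition on the lagged covariances.

Several other papers give upper bounds for two-step procedures. \citet{fnets} allow for dynamic and weaker factors. They assume bounded row and column sums of the idiosyncratic moving average coefficients, so that $k_\xi$ is bounded, and their first step contributes a term $1/\sqrt N$. \citet{dc} combine that procedure with truncation to handle fewer than four moments, a range we do not treat. \citet{fmm} study sparse regressions on estimated idiosyncratic components, and \citet{mps} study a different model in which the factors enter the VAR innovations. A lower bound involving the cross-sectional dimension is known for prediction in factor-augmented regression \citep{fg}. We are not aware of a published lower bound for the VAR coefficients in the present model.

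Our proofs use several known ideas. Analyzing the first-step error through its sample cross moments is the approach of KM. Treating the effect of latent factors as a small dense perturbation of a sparse model is familiar from \citet{cbm}. The handling of approximate sparsity follows \citet{rwy} and \citet{nrwy}. Data-driven penalty weights appear in \citet{bcch} and, for VAR models, in \citet{kps}. Our instrumental variable estimator is a Dantzig selector \citep{ct} of the kind used by \citet{gt} and \citet{hll}. The new ingredients are a simultaneous bound on the first-step bias in two norms, and the constructions showing that the resulting rates are sharp.

Section~\ref{sec.model} sets out the model. Section~\ref{sec.est} presents the estimators, the first-step expansion (Theorem~\ref{thm.first}) and the improved error bounds (Theorem~\ref{thm.upper}). Section~\ref{sec.opt} gives the matching lower bounds (Theorem~\ref{thm.lower}), and Section~\ref{sec.con} concludes. The theorems are proved in the appendix and the two lemmas in the supplementary material that follows it.

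\bigbreak
Our notation is as follows. Vectors and matrices are in boldface, $\be_j$ is the $j$th unit vector, and $\|\cdot\|_l$ is the $\ell_l$-norm of a vector. For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\max}$ are the spectral norm, the Frobenius norm, the largest absolute row sum and the largest absolute entry. We set $0^0=0$. The letters $c,C$ denote positive constants that may change from line to line and depend only on the fixed constants of the statement at hand. They never depend on $N,T,k,k_\xi$. An event holds \textit{with high probability} (w.h.p.) if its probability tends to one, uniformly over the models considered and over the row index $j$.

\section{The Model}\label{sec.model}
We observe $\bx_1,\dots,\bx_T\in\R^N$ from the stationary model
\begin{equation}\label{eq.model}
\bx_t=\bL\bof_t+\bxi_t,\qquad \bxi_t=\sum_{h=1}^p\bA^{(h)}\bxi_{t-h}+\bv_t .
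\end{equation}
Here $\bL$ is a deterministic $N\times r$ matrix, and $r,p\ge1$ are fixed and known. Write $\bbeta^{(j)}\in\R^{Np}$ for the $j$th row of $(\bA^{(1)},\dots,\bA^{(p)})$ and $\A$ for the companion matrix. Let $\bxi_t^v=(\bxi_t^\top,\dots,\bxi_{t-p+1}^\top)^\top$, with the same convention for other processes, and let $\bGa_\xi(h)=\E\,\bxi_{t+h}\bxi_t^\top$. The constants $M\ge1$, $\rho\in(0,1)$, $q\in[0,1)$ and $\zeta>4$ are fixed. The parameters $k\ge1$ and $k_\xi\in[1,\infty]$ may vary with $N$ and $T$.

\begin{assumption}\label{a1}(\textit{Sparsity and stability})\\
$(i)$ $\max_j\sum_{i=1}^{Np}|\beta^{(j)}_i|^q\le k$.\\
$(ii)$ $\|\A^h\|_2\le M\rho^h$ for $h\ge0$, the eigenvalues of $\var(\bxi^v_t)$ are at least $1/M$, and $\|\bGa_\xi(0)\|_\infty\le Mk_\xi$.
\end{assumption}

\begin{assumption}\label{a2}(\textit{Factor dynamics and moments})\\
We have $\bof_t=\sum_{h\ge0}\bm D^{(h)}\bu_{t-h}$ with $\bu_t\in\R^r$ and $\|\bm D^{(h)}\|_2\le M\rho^h$. The pairs $(\bu_t,\bv_t)$ are i.i.d.\ and centered, with $\cov(\bu_t,\bv_t)=\bm 0$. Moreover, $\max_i\E|u_{i,t}|^\zeta\le M$ and $\E|\bm w^\top\bv_t|^\zeta\le M$ whenever $\|\bm w\|_2\le1$.
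\end{assumption}

\begin{assumption}\label{a3}(\textit{Factors and loadings})\\
The eigenvalues of $\var(\bof_t)$ and of $\bL^\top\bL/N$ lie in $[1/M,M]$, and $\|\bL\|_{\max}\le M$.
\end{assumption}

These are Assumptions 1--3 of KM with $\zeta>8$ relaxed to $\zeta>4$ and without the requirement of distinct eigenvalues. We have made explicit the bound on $\|\bL\|_{\max}$, which their proofs use. Fixing $p$ costs nothing, because $1\le\|\A^{p-1}\|_2\le M\rho^{p-1}$ already bounds $p$. The assumptions imply $\|\bGa_\xi(h)\|_2\le C$ for all $h$.

Some of our results use one more condition.

\begin{assumption}\label{a4}(\textit{Lagged dependence})\\
$\|\bGa_\xi(h)\|_\infty\le Mk_\xi$ for $-p\le h\le p-1$.
\end{assumption}

These matrices are the blocks of $\var(\bxi^v_{t-1})$ and $\cov(\bxi^v_{t-1},\bxi_t)$. KM work out their first-step bounds at lag zero and then apply them to lagged moments, which is where a condition of this kind enters. It does not follow from Assumption~\ref{a1}. For instance, take $p=1$, $\var(\bv_t)=\bI$ and $\bA^{(1)}=N^{-1/2}(0,1,\dots,1)^\top\be_1^\top$. Then $\|\bGa_\xi(0)\|_\infty\le2$, whereas $\|\bGa_\xi(-1)\|_\infty=(N-1)/\sqrt N$.

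We denote by $\cM$ the class of models satisfying Assumptions~\ref{a1}--\ref{a3}, and by $\cM^+\subset\cM$ those that also satisfy Assumption~\ref{a4}. For $k_\xi=\infty$ the two classes coincide. All upper bounds are for $N,T\to\infty$ with
\begin{equation}\label{eq.growth}
\log N\le T^b\quad\text{for some fixed } 0<b<(\zeta-4)/(3\zeta-8).
\end{equation}
For $\zeta\ge8$ this allows every $b<1/4$. The bounds of KM, in contrast, tend to zero only if $N$ grows at most polynomially in $T$.

\section{Estimation}\label{sec.est}
Let $n=T-p$. We use the penalty weights
\begin{equation}\label{eq.weights}
g_i=g(x_i),\qquad\text{where}\quad g(z)=1+\frac1{\log T}\Big(\frac1T\sum_{t=1}^T|z_t|^\zeta\Big)^{1/2}.
\end{equation}
They are close to one for a typical series and large for a series with extreme observations. All lags of series $i$ receive the weight $g_i$, and $\|\bbeta\|_g=\sum_ig_i|\beta_i|$ for vectors in $\R^N$ or $\R^{Np}$. The procedure has two steps.

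\begin{enumerate}
\item Let $\hV$ contain $r$ leading orthonormal eigenvectors of $T^{-1}\sum_{t=1}^T\bx_t\bx_t^\top$. Set $\hxi_t=\bx_t-\hV\hV^\top\bx_t$.
\item For a response $y_t$, compute the lasso
\begin{equation}\label{eq.lasso}
\hat\bbeta^{(j)}\in\argmin_{\bbeta\in\R^{Np}}\ \frac1n\sum_{t=p+1}^T(y_t-\bbeta^\top\hxi^v_{t-1})^2+\lambda\|\bbeta\|_g .
\end{equation}
Alternatively, use $\hxi^v_{t-1}$ as an instrument for $\bx^v_{t-1}$ and compute
\begin{equation}\label{eq.iv}
\hat\bbeta^{(j)}\in\argmin\Big\{\|\bbeta\|_g:\ \Big|\frac1n\sum_{t=p+1}^T\hat\xi^v_{i,t-1}(x_{j,t}-\bbeta^\top\bx^v_{t-1})\Big|\le\lambda g_i\ \text{ for all } i\le Np\Big\}.
\end{equation}
\end{enumerate}
With $y_t=\hat\xi_{j,t}$, \eqref{eq.lasso} is the weighted two-step lasso of KM. Problem \eqref{eq.iv} is a linear program, and we set $\hat\bbeta^{(j)}=\bm0$ if it is infeasible.

We begin with the first step. Put
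\[
\eps=\sqrt{\log(N)/T},\qquad \omega=\eps+N^{-1/2},\qquad S_{hm}(\bm y,\bm z)=\frac1n\sum_{t=p+1}^T\bm y_{t-h}\bm z_{t-m}^\top\quad(0\le h,m\le p).
\]
It is useful to separate noise from bias. For a random matrix $\bm Z$ with $N$ rows and at most $r$ columns we write
\begin{align*}
\bm Z&=\cE(a)&&\text{if w.h.p. }\ \|\bm Z^\top\be_i\|_2\le Ca\,g_i\ \text{ for all } i,\\
\bm Z&=\cB(\kappa)&&\text{if w.h.p. }\ \|\bm Z\|_{\max}\le C\kappa/N\ \text{ and }\ \|\bm Z\|_F\le C/\sqrt N .
\end{align*}
Note that the Frobenius bound on a bias term does not depend on $\kappa$.

\begin{theorem}\label{thm.first}
Under Assumptions~\ref{a1}--\ref{a3} there are random vectors $\bphi_t\in\R^r$ and a random $N\times r$ matrix $\bQ$ such that, with $\tf_t=\bof_t+\bphi_t$, w.h.p.
\begin{equation}\label{eq.rep}
\hxi_t=\bxi_t-\bL\bphi_t-\bQ\tf_t=\bx_t-(\bL+\bQ)\tf_t,\qquad t=1,\dots,T.
\end{equation}
Let $1\le h\le p$ and $0\le m\le p$. Each of $\bQ$, $S_{hm}(\hxi,\bof)$ and $S_{h0}(\hxi,v_j)$ is of the form $\cE(\eps)+\cB(k_\xi)$, and
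\begin{equation}\label{eq.key}
S_{hm}(\hxi,\bphi)=\cE(\eps\omega)+\cB\big(k_\xi+\|\bGa_\xi(m-h)\|_\infty\big).
\end{equation}
Furthermore, w.h.p.\ $\|S_{hh}(\bphi,\bphi)\|_2\le C\omega^2$ and $\|S_{hh}(\tf,\tf)\|_2\le C$.
\end{theorem}

In the second step, \eqref{eq.key} is multiplied by a vector whose length is at most of order $1+\|\bbeta^{(j)}\|_1$. Stability gives $\|\bbeta^{(j)}\|_2\le M$, so that by H\"older's inequality
\begin{equation}\label{eq.L}
\|\bbeta^{(j)}\|_1\le k^{1/(2-q)}\|\bbeta^{(j)}\|_2^{2(1-q)/(2-q)}\le ML,\qquad L:=k^{1/(2-q)}.
\end{equation}
The rates are expressed through
\begin{equation}\label{eq.eta}
\theta=\Big(\frac{L^q}{N}\Big)^{1/(2-q)},\qquad
\eta=\eps+\min\Big\{\frac{Lk_\xi}{N},\,\theta\Big\},\qquad
\Phi_l(\delta)=k^{1/l}\delta^{1-q/l}.
\end{equation}
For $q=0$ we have $L=\sqrt k$ and $\theta=N^{-1/2}$. The following is our main result.

\begin{theorem}\label{thm.upper}
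Consider one of the following three cases.
\begin{enumerate}
\item[(a)] The class is $\cM^+$, the estimator is \eqref{eq.lasso} with $y_t=\hat\xi_{j,t}$, and $\delta=\eta$.
\item[(b)] The class is $\cM$ with $p=1$, the estimator is \eqref{eq.lasso} with $y_t=x_{j,t}$, and $\delta=\eta$.
\item[(c)] The class is $\cM$, the estimator is \eqref{eq.iv}, and $\delta=L(\eps+k_\xi/N)$.
\end{enumerate}
Suppose that $\Phi_2(\delta)\to0$, and let $\lambda=K\delta$ for a sufficiently large constant $K$. Then for each $j$, w.h.p.,
\begin{equation}\label{eq.upper}
\|\hat\bbeta^{(j)}-\bbeta^{(j)}\|_l\le C\,\Phi_l(\delta)\qquad\text{for all } l\in[1,2].
\end{equation}
If $N\le T^a$ for a fixed $a$ with $\zeta>4(1+a)$, one may take $g_i=1$ instead of \eqref{eq.weights}. With this choice \eqref{eq.upper} holds w.h.p.\ for all $j$ simultaneously.
\end{theorem}

Let us compare this with Theorem~2 of KM. Their $\ell_1$- and $\ell_2$-bounds are at least
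\[
\Phi_1(\bar\eta)\quad\text{and}\quad\Phi_2(\bar\eta)+k^{3/2}\bar\eta^{(3-q)/2},
\qquad\text{where}\quad \bar\eta=\eps+\frac{(NT)^{2/\zeta}}{T}+\frac{kk_\xi}{N}.
\]
Since $\eta\le\bar\eta$, the condition $\Phi_2(\eta)\to0$ holds whenever either of their bounds tends to zero. In (a) and (b), the factor $k$ in front of $k_\xi/N$ becomes $k^{1/(2-q)}$, and the whole term is capped at $\theta$ however large $k_\xi$ is. The polynomial term and the second summand of the $\ell_2$-bound disappear. For $q=0$, their $\ell_2$-bound tends to zero only if $k^2\log N=o(T)$ and $k^2k_\xi=o(N)$. Ours does so as soon as $k\log N=o(T)$ and $k=o(N)$.

\begin{remark}[\textit{The role of the response}]
With $y_t=\hat\xi_{j,t}$, the factor error $\bphi_t$ enters the response and is correlated with the regressors through lagged covariances. With $y_t=x_{j,t}$ it is replaced by $\bof_t$, which is uncorrelated with $\bxi^v_{t-1}$. If $p=1$, only $\bGa_\xi(0)$ then remains, which explains (b). If $p\ge2$, regressors at different lags still interact. Estimator \eqref{eq.iv} removes this bias as well, at the price of multiplying the noise by $L$.
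\end{remark}

\section{Optimality}\label{sec.opt}
We now show that none of the terms above can be removed. Define
\[
\eta_*=\eps+\min\big\{L(\eps+k_\xi/N),\,\theta\big\}.
\]

\begin{theorem}\label{thm.lower}
Fix $\nu\in(0,1)$, let $2\le k\le N^{(1-\nu)(1-q/2)}$, and let $M$ exceed a constant depending only on $p,r,\rho,\zeta$. Consider either
\begin{enumerate}
\item[(a)] $\mathcal C=\cM^+$ and $\delta=\min\{\eta,1/L\}$, or
\item[(b)] $p\ge2$, $\mathcal C=\cM$ and $\delta=\min\{\eta_*,1/L\}$.
\end{enumerate}
Then for all sufficiently large $N$, all $T$ and all $l\in[1,2]$,
\[
\inf_{\tilde\bbeta}\ \sup_{\mathcal C}\ P\big(\|\tilde\bbeta-\bbeta^{(1)}\|_l\ge c\,\Phi_l(\delta)\big)\ge\frac12,
\]
where the infimum is over all estimators based on $\bx_1,\dots,\bx_T$. The supremum may be restricted to Gaussian models with serially independent factors.
\end{theorem}

The upper restriction on $k$ is mild: once $k$ exceeds a multiple of $N^{1-q/2}$, Assumption~\ref{a1}$(i)$ follows from stability and imposes no sparsity. Also, $\Phi_2(1/L)=1$. Hence, when $\Phi_2(\eta)$ in (a) or $\Phi_2(\eta_*)$ in (b) does not tend to zero, uniformly $\ell_2$-consistent estimation is impossible.

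\begin{corollary}\label{cor}
Assume \eqref{eq.growth} and the conditions of Theorem~\ref{thm.lower}, and let $l\in[1,2]$. If $\Phi_2(\eta)\to0$, the minimax rate in probability for the $\ell_l$-error is $\Phi_l(\eta)$ over $\cM^+$, and also over $\cM$ when $p=1$. If $p\ge2$ and $\Phi_2(\eta_*)\to0$, the minimax rate over $\cM$ is $\Phi_l(\eta_*)$.
\end{corollary}

Table~\ref{tab} summarizes the case of exact sparsity. In its first two rows, estimating the factors has no effect on the rate if and only if $N$ is at least of order
\[
\min\big\{k_\xi\sqrt{kT/\log N},\ T/\log N\big\}.
\]
The sufficient condition of KM asks for order $kk_\xi\sqrt{T/\log N}$.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Class & Error per coefficient\\
\midrule
$\cM^+$, any $p$ & $\eps+\min\{\sqrt k\,k_\xi/N,\ N^{-1/2}\}$\\
$\cM$, $p=1$ & $\eps+\min\{\sqrt k\,k_\xi/N,\ N^{-1/2}\}$\\
$\cM$, $p\ge2$ & $\eps+\min\{\sqrt k\,(\eps+k_\xi/N),\ N^{-1/2}\}$\\
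\bottomrule
\end{tabular}
\caption{Minimax rates for $q=0$. The $\ell_l$-rate is $k^{1/l}$ times the entry.}\label{tab}
\end{table}

\begin{remark}[\textit{A condition on lagged covariances is necessary}]
Take $q=0$, $p=2$, $k_\xi=1$, $N\asymp T^{3/4}$ and $k\asymp T^{1/8}$. The $\ell_1$-bound stated in KM is then of order $k\eps$. By Theorem~\ref{thm.lower}(b), every estimator has worst-case error of order at least $T^{1/16}k\eps$. The models in our proof satisfy Assumptions 1--3 of KM in their original form. Their rate is therefore not attainable under those assumptions alone. Under Assumption~\ref{a4} it is valid, and Theorem~\ref{thm.upper}(a) improves it.
\end{remark}

\section{Conclusion}\label{sec.con}
We have obtained the minimax rate for a row of the idiosyncratic VAR as a function of $N$, $T$, $k$, $k_\xi$ and $q$. PCA followed by the lasso is rate optimal when $k_\xi$ controls the lagged covariances. When it controls only the contemporaneous ones, models with one lag and with several lags have different rates, and both are attained by simple changes to the second step. The optimal $\lambda$ depends on $k$, $k_\xi$ and $q$, except when the first step is negligible. We have not addressed its data-driven choice.

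\appendix
\numberwithin{equation}{section}
\section{Proofs and additional Lemmas}
Let $\bar S(\bm y,\bm z)=T^{-1}\sum_{t=1}^T\bm y_t\bm z_t^\top$. The symbol $S$ stands for $\bar S$ or for any $S_{hm}$ with $0\le h,m\le p$. In the proofs of Theorems~\ref{thm.first} and~\ref{thm.upper}, inequalities between random quantities are meant w.h.p.

The weights \eqref{eq.weights} satisfy $g_i\ge1$ and $\E(g_i^2-1)\le C/\log T$. For any deterministic $c_i\ge0$, Markov's inequality therefore gives
\begin{equation}\label{eq.markov}
\sum_ic_ig_i\le\sum_ic_ig_i^2\le2\sum_ic_i
\end{equation}
with probability at least $1-C/\log T$. We use this for a bounded number of sequences $(c_i)$.

\begin{lemma}\label{lem.conc}
Under Assumption~\ref{a2}, let $\mathcal Z$ be a family of at most $CN$ scalar processes $z_t=\sum_{i\ge0}\bm c_i^\top(\bu_{t-i}^\top,\bv_{t-i}^\top)^\top$ with deterministic coefficients satisfying $\|\bm c_i\|_2\le C\rho^i$. Then w.h.p.
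\[
|S(z,z')-\E S(z,z')|\le C\eps\,g(z)g(z')\qquad\text{for all } z,z'\in\mathcal Z .
\]
If $N\le T^a$ and $\zeta>4(1+a)$, this holds with $g\equiv1$.
\end{lemma}

Put $\bW_0=\bL(\bL^\top\bL)^{-1}$, so that $\|\bW_0\|_{\max}\le C/N$ and $\|\bW_0\|_F\le C/\sqrt N$. We apply the lemma to the coordinates of $\bxi_t$, $\bv_t$, $\bof_t$ and $\sqrt N\bW_0^\top\bxi_t$. By Markov's inequality, $g(z)\le2$ w.h.p.\ for $z=v_j$ and for the $2r$ coordinates of the last two processes. As $\bxi_t=\bx_t-\bL\bof_t$, it follows that $g(\xi_i)\le Cg_i$ for all $i$. Write $\bGa=\E S(\bxi,\bxi)$ and $\bR=S(\bxi,\bxi)-\bGa$. For $h\ge1$ we obtain
\begin{equation}\label{eq.basic}
\begin{gathered}
|R_{ii'}|\le C\eps g_ig_{i'},\quad \bR\bW_0=\cE(\eps/\sqrt N),\quad S(\bxi,\bof)=\cE(\eps),\quad S_{h0}(\bxi,v_j)=\cE(\eps),\\
\|S(\bof,\bof)-\E S(\bof,\bof)\|_2+\|S_{h0}(\bof,v_j)\|_2\le C\eps .
\end{gathered}
\end{equation}
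The proofs use the weights only through $g_i\ge1$, \eqref{eq.markov} and \eqref{eq.basic}. If $N\le T^a$ and $\zeta>4(1+a)$, these hold with $g_i=1$ on an event that does not depend on $j$. This accounts for the last assertion of Theorem~\ref{thm.upper}.

\begin{proof}[Proof of Theorem~\ref{thm.first}]
We use three elementary rules.
\begin{enumerate}
\item[(R1)] An $\cE(a)$ term has Frobenius norm at most $Ca\sqrt N$, by \eqref{eq.markov}.
\item[(R2)] Right multiplication by a matrix of norm at most $Ca'$, where $a'\le1$, turns $\cE(a)$ into $\cE(aa')$ and preserves $\cB(\kappa)$.
\item[(R3)] If $\bH$ has at most $r$ columns and $\|\bH\|_2\le C(a+1/N)$, then $\bL\bH=\cE(a)+\cB(1)$. To see this, split $\bH$ in the proportion $a:1/N$.
\end{enumerate}

\textit{The eigenvectors.} Write $\bar S(\bx,\bx)=\bL\bar S(\bof,\bof)\bL^\top+\bm E$. By \eqref{eq.markov} and \eqref{eq.basic},
\[
\|\bm E\|_2\le2\|\bL\|_2\|\bar S(\bxi,\bof)\|_F+\|\bGa_\xi(0)\|_2+\|\bR\|_F\le C(1+N\eps)=o(N).
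\]
By Weyl's inequality, the diagonal matrix $\hat{\bm D}$ of the $r$ leading eigenvalues has diagonal entries at least $cN$. Let $\bm P$ be the orthogonal projection onto the complement of the column space of $\bL$. From $\bar S(\bx,\bx)\hV=\hV\hat{\bm D}$ we get $\bm P\hV=\bm P\bm E\hV\hat{\bm D}^{-1}$. Hence $\|\bm P\hV\|_2\le C(\eps+1/N)\to0$, and the singular values of $\bL^\top\hV$ are at least $c\sqrt N$. Define $\bW=\hV(\bL^\top\hV)^{-1}$. Since $\bL^\top\bW=\bI$, we have $\bW-\bW_0=\bm P\bW$. Therefore
\begin{equation}\label{eq.W}
\|\bW\|_2\le C/\sqrt N,\qquad\|\bW-\bW_0\|_F\le C(\eps+1/N)/\sqrt N .
\end{equation}

\textit{The representation.} Set $\bphi_t=\bW^\top\bxi_t$ and $\bQ=\hV\hV^\top\bL-\bL$. Then $\tf_t=\bW^\top\bx_t$ and $(\bL+\bQ)\bW^\top=\hV\hV^\top$, which gives \eqref{eq.rep}.

\textit{Moments of $\bphi$.} We have
\[
S(\bxi,\bphi)=\bGa\bW_0+\bGa(\bW-\bW_0)+\bR\bW_0+\bR(\bW-\bW_0).
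\]
The first term has entries at most $C\|\bGa\|_\infty/N$ and Frobenius norm at most $\|\bGa\|_2\|\bW_0\|_F\le C/\sqrt N$. The second has Frobenius norm at most $C(\eps/\sqrt N+1/N)$, so it splits into $\cE(\eps/\sqrt N)+\cB(1)$. The third is $\cE(\eps/\sqrt N)$. Row $i$ of $\bR$ has Euclidean norm at most $C\eps g_i\sqrt N$, so the fourth is $\cE(\eps(\eps+1/N))$. Altogether,
\begin{equation}\label{eq.xiphi}
S(\bxi,\bphi)=\cE(\eps\omega)+\cB(1+\|\bGa\|_\infty).
\end{equation}
Multiply \eqref{eq.basic} and \eqref{eq.xiphi} from the left by $\bW^\top$, and use \eqref{eq.W} and (R1). This gives
\begin{equation}\label{eq.phiphi}
\|S(\bphi,\bof)\|_2+\|S_{h0}(\bphi,v_j)\|_2\le C\eps,\qquad\|S(\bphi,\bphi)\|_2\le C(\eps\omega+1/N)\le C\omega^2 .
\end{equation}
Consequently $S(\tf,\tf)$, $S(\tf,\bof)$, $S_{h0}(\tf,v_j)$ and $\bar S(\tf,\tf)^{-1}$ have bounded norms, and $\|S(\tf,\bphi)\|_2\le C\omega$.

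\textit{Moments of $\hxi$.} The column space of $\hV$ is invariant under $\bar S(\bx,\bx)$. Thus $\bar S(\hxi,\tf)=(\bI-\hV\hV^\top)\bar S(\bx,\bx)\bW=\bm0$. Inserting \eqref{eq.rep} gives
\[
\bQ=\big[\bar S(\bxi,\bof)+\bar S(\bxi,\bphi)-\bL\bar S(\bphi,\tf)\big]\bar S(\tf,\tf)^{-1}=\cE(\eps)+\cB(k_\xi).
\]
Here we used \eqref{eq.xiphi} with $\bGa=\bGa_\xi(0)$, together with \eqref{eq.phiphi}, (R2) and (R3). Finally,
\[
S_{hm}(\hxi,\bm z)=S_{hm}(\bxi,\bm z)-\bL S_{hm}(\bphi,\bm z)-\bQ S_{hm}(\tf,\bm z).
\]
For $\bm z=\bof$, and for $\bm z=v_j$ with $m=0$, the three terms are $\cE(\eps)$, $\cE(\eps)$ and $\cE(\eps)+\cB(k_\xi)$. For $\bm z=\bphi$, the first is given by \eqref{eq.xiphi} with $\bGa=\bGa_\xi(m-h)$. The second is $\cE(\eps\omega)+\cB(1)$ by (R3), and the third is $\cE(\eps\omega)+\cB(k_\xi)$ by (R2). This proves \eqref{eq.key}.
\end{proof}

\begin{lemma}\label{lem.re}
Under Assumptions~\ref{a1}--\ref{a3}, w.h.p.
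\[
\frac1n\sum_{t=p+1}^T(\bD^\top\bxi^v_{t-1})^2\ge c\|\bD\|_2^2-C\eps^2\|\bD\|_g^2\qquad\text{for all }\bD\in\R^{Np}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm.upper}]
Write $\bbeta=\bbeta^{(j)}$, and let $\bbeta_h\in\R^N$ be its block for lag $h$. Other vectors in $\R^{Np}$ are split in the same way. Put $s=k\delta^{-q}=L^2(L\delta)^{-q}$, so that $\Phi_l(\delta)=s^{1/l}\delta$.

\textit{Orders of magnitude.} Since $\Phi_2(\delta)=(L\delta)^{1-q/2}$, we have $L\delta\to0$. In all three cases $\delta\ge\eps$ and
\begin{equation}\label{eq.Ldelta}
L\delta\ge\min\{L^2/N,\,L\theta\}=\min\{L^2/N,\,(L^2/N)^{1/(2-q)}\}.
\end{equation}
Hence $L^2/N\to0$, and eventually $L^2/N\le L\delta$. It follows that $s\eps^2\le(L\delta)^{2-q}$ and $s/N\le(L\delta)^{1-q}$. In case (c) we also have $L^2\eps\le L\delta$, and so $s\eps\le(L\delta)^{1-q}$. Thus
\begin{equation}\label{eq.orders}
L\omega\to0,\qquad s\omega^2\to0,\qquad\text{and in case (c)}\quad s\eps\to0 .
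\end{equation}
Every $\cB$ term is $\cE(N^{-1/2})$, so $\bQ=\cE(\omega)$. For all $\ba\in\R^N$ we therefore have
\begin{equation}\label{eq.LQ}
\|\bL^\top\ba\|_2\le C\|\ba\|_g,\qquad\|\bQ^\top\ba\|_2\le C\omega\|\ba\|_g .
\end{equation}

\textit{The score.} Let $\ba_0=\be_j$ and $\ba_m=-\bbeta_m$ for $1\le m\le p$. Then $\sum_{m=0}^p\ba_m^\top\bxi_{t-m}=v_{j,t}$. By \eqref{eq.L} and \eqref{eq.markov}, $\|\ba_m\|_g\le CL$. Hence $\|(\bL+\bQ)^\top\ba_m\|_2\le CL$ and $\|\bQ^\top\ba_m\|_2\le C$. Let $o_t$ be the residual at the true $\bbeta$. That is, $o_t=y_t-\bbeta^\top\hxi^v_{t-1}$ in (a) and (b), and $o_t=x_{j,t}-\bbeta^\top\bx^v_{t-1}$ in (c). By \eqref{eq.model} and \eqref{eq.rep},
\begin{align*}
\text{(a)}\quad o_t&=v_{j,t}-\textstyle\sum_{m=0}^p\ba_m^\top\big[(\bL+\bQ)\bphi_{t-m}+\bQ\bof_{t-m}\big],\\
\text{(b)}\quad o_t&=v_{j,t}+\be_j^\top\bL\bof_t-\ba_1^\top\big[(\bL+\bQ)\bphi_{t-1}+\bQ\bof_{t-1}\big],\\
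\text{(c)}\quad o_t&=v_{j,t}+\textstyle\sum_{m=0}^p\ba_m^\top\bL\bof_{t-m}.
\end{align*}
Let $\bU=n^{-1}\sum_{t=p+1}^T\hxi^v_{t-1}o_t$. In cases (a) and (b), Theorem~\ref{thm.first} and $L\omega\to0$ give $\bU_h=\cE(\eps)+L\,\cB(k_\xi)$. Case (a) uses Assumption~\ref{a4} here, while case (b) needs \eqref{eq.key} only for $h=m=1$. For every $\bD$, therefore,
\[
|\bU^\top\bD|\le C\eps\|\bD\|_g+C\min\Big\{\frac{Lk_\xi}{N}\|\bD\|_1,\ \frac{L}{\sqrt N}\|\bD\|_2\Big\}.
\]
If $Lk_\xi/N\le\theta$, then $Lk_\xi/N\le\delta$. Otherwise $\theta\le\delta$, and $L/\sqrt N=\sqrt k\,\theta^{1-q/2}\le\sqrt s\,\delta$. In either event,
\begin{equation}\label{eq.score}
|\bU^\top\bD|\le C_1\delta\big(\|\bD\|_g+\sqrt s\|\bD\|_2\big),
\end{equation}
where $C_1$ does not depend on $K$. In case (c), Theorem~\ref{thm.first} gives $\bU_h=\cE(L\eps)+L\,\cB(k_\xi)=\cE(\delta)$. Hence $\bbeta$ is feasible in \eqref{eq.iv} if $K$ is large.

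\textit{Curvature.} Let $\hat\bG=n^{-1}\sum_t\hxi^v_{t-1}(\hxi^v_{t-1})^\top$. By Theorem~\ref{thm.first} and \eqref{eq.LQ},
\[
\frac1n\sum_{t=p+1}^T\big(\bD^\top(\hxi^v_{t-1}-\bxi^v_{t-1})\big)^2
\le C\sum_{h=1}^p\big(\omega^2\|\bL^\top\bD_h\|_2^2+\|\bQ^\top\bD_h\|_2^2\big)\le C\omega^2\|\bD\|_g^2 .
\]
Lemma~\ref{lem.re} and $(x+y)^2\ge x^2/2-y^2$ now give $\bD^\top\hat\bG\bD\ge c\|\bD\|_2^2-C\omega^2\|\bD\|_g^2$. Set $\bG=\hat\bG$ in cases (a) and (b). In case (c) set $\bG=n^{-1}\sum_t\hxi^v_{t-1}(\bx^v_{t-1})^\top$. In that case \eqref{eq.rep} and the Frobenius bounds of Theorem~\ref{thm.first} yield
\begin{align*}
|\bD^\top(\bG-\hat\bG)\bD|&=\Big|\sum_{h,m=1}^p\bD_h^\top S_{hm}(\hxi,\tf)(\bL+\bQ)^\top\bD_m\Big|\\
&\le C\big(\eps\|\bD\|_g+N^{-1/2}\|\bD\|_2\big)\|\bD\|_g
\le\frac c2\|\bD\|_2^2+C\Big(\eps+\frac1N\Big)\|\bD\|_g^2 .
\end{align*}
In view of \eqref{eq.orders}, we have in all cases and for all $\bD$
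\begin{equation}\label{eq.curv}
\bD^\top\bG\bD\ge c\|\bD\|_2^2-o(1/s)\|\bD\|_g^2 .
\end{equation}

\textit{The error bound.} From now on let $\bD=\hat\bbeta^{(j)}-\bbeta$ and $z=\|\bD\|_2/(\sqrt s\,\delta)$. The set $J=\{i:|\beta_i|>\delta\}$ satisfies $|J|\le s$ and $\|\bbeta_{J^c}\|_1\le s\delta$. By \eqref{eq.markov}, $\sum_{i\in J}g_i^2\le2s$ and $\|\bbeta_{J^c}\|_g\le2s\delta$. Therefore
\begin{equation}\label{eq.pen}
\|\bbeta\|_g-\|\bbeta+\bD\|_g\le2\|\bD_J\|_g+2\|\bbeta_{J^c}\|_g-\|\bD\|_g\le4s\delta(1+z)-\|\bD\|_g .
\end{equation}
In cases (a) and (b), optimality gives $\bD^\top\bG\bD\le2\bU^\top\bD+\lambda(\|\bbeta\|_g-\|\bbeta+\bD\|_g)$. For $K\ge4C_1$, \eqref{eq.score} and \eqref{eq.pen} turn this into
\[
\bD^\top\bG\bD+\frac\lambda2\|\bD\|_g\le Cs\delta^2(1+z),
\]
and both terms on the left are non-negative. In case (c), the left side of \eqref{eq.pen} is non-negative. Moreover, $\bD^\top\bG\bD\le2\lambda\|\bD\|_g$, because $\bbeta$ and $\bbeta+\bD$ are both feasible. So in every case
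\[
\|\bD\|_g\le Cs\delta(1+z),\qquad\bD^\top\bG\bD\le Cs\delta^2(1+z).
\]
Insert these bounds into \eqref{eq.curv} and divide by $s\delta^2$. We obtain $cz^2\le C(1+z)+o(1)(1+z)^2$, and hence $z\le C$. Thus $\|\bD\|_2\le C\sqrt s\,\delta$ and $\|\bD\|_1\le Cs\delta$. The inequality $\|\bD\|_l\le\|\bD\|_1^{2/l-1}\|\bD\|_2^{2-2/l}$ gives \eqref{eq.upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
Let $\tau=\delta/3$. By the definitions of $\eta$ and $\eta_*$, at least one of the following holds:
\[
\text{(I)}\ \ \tau\le\eps,\qquad
\text{(II)}\ \ \tau\le\min\{Lk_\xi/N,\theta\},\qquad
\text{(III)}\ \ \tau\le\min\{L\eps,\theta\}.
\]
In part (a), one of (I) and (II) holds. We construct models in $\cM^+$ for (I) and (II), and models in $\cM$ with $p\ge2$ for (III).

\textit{Common ingredients.} Choose disjoint sets $I_0,\dots,I_r\subset\{2,\dots,N\}$, each of size $n_0=\lfloor(N-1)/(r+1)\rfloor$. The factors are i.i.d.\ $N(\bm0,\operatorname{diag}(1,\dots,r))$ and independent of the Gaussian innovations $\bv_t$. Unless stated otherwise, $\var(\bv_t)=\bI$ and the $i$th column of $\bL$ is $i$ times the indicator vector of $I_i$. Slope matrices that are not mentioned are zero. Let $\bl$ be the indicator vector of $I_1$.

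We have $2\le L^2\le N^{1-\nu}$. Let $\ba\in\R^N$ have $\lfloor L^2/2\rfloor$ entries equal to $1/L$, all in $I_1$, and zeros elsewhere. Then
\[
\sum_i|a_i|^q\le k/2,\qquad\|\ba\|_2\le1,\qquad\mu:=\bl^\top\ba\ge L/4 .
\]
Put $m=\lfloor k\tau^{-q}/2\rfloor$. Since $k\ge2$ and $\tau\le1$, we have $m\ge\max\{1,k\tau^{-q}/4\}$. As in \eqref{eq.Ldelta}, $L\delta\ge L^2/N$. Therefore
\[
m\le3L^2(L\delta)^{-q}\le3N(L^2/N)^{1-q}\le3N^{1-\nu(1-q)}.
\]
For $m\le n_0/4$, the sparse Varshamov--Gilbert lemma \citep[Lemma 4.10]{massart} provides at least $\exp\{cm\log(n_0/m)\}$ subsets of $I_0$ of size $m$ whose pairwise symmetric differences have at least $m/2$ elements. Let $\mathcal G$ consist of their indicator vectors multiplied by $c_0\tau$, where $c_0\le1/8$ is a small constant. Then $\log|\mathcal G|\ge c_1m\log N$, with $c_1>0$ independent of $c_0$. For distinct $\bgamma,\bgamma'\in\mathcal G$,
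\begin{equation}\label{eq.sep}
\sum_i|\gamma_i|^q\le k/2,\qquad\|\bgamma\|_2\le1,\qquad
\min\{\|\bgamma\|_l,\|\bgamma-\bgamma'\|_l\}\ge c\,c_0\,\Phi_l(\delta).
\end{equation}
With each $\bgamma$ we associate $\bd=\bgamma/\mu$. It is orthogonal to $\bl$, $\ba$ and $\be_1$. Using $k\theta^{2-q}=L^2/N$, we find
\begin{equation}\label{eq.d}
\|\bd\|_\infty\le4c_0\tau/L,\qquad\sum_i|d_i|^q\le k,\qquad\text{and}\quad\|\bd\|_2^2\le\frac1{4N}\ \text{ if }\tau\le\theta .
\end{equation}
We use Fano's inequality in the following form. If the laws $P_{\bgamma}$, $\bgamma\in\mathcal G$, have Kullback--Leibler divergence at most $\kappa$ from a common law, then every rule for identifying $\bgamma$ has maximal error probability at least $1-(\kappa+\log2)/\log|\mathcal G|$. For $\kappa=8c_0^2m\log N$, small $c_0$ and large $N$, this is at least $1/2$.

\textit{Case (I).} Take $\bA^{(p)}=\be_1\bgamma^\top$, so that $\bxi_t=\bv_t+\be_1\bgamma^\top\bv_{t-p}$. Then $\bGa_\xi(0)$ is diagonal with entries at most $2$, $\bGa_\xi(h)=\bm0$ for $0<|h|<p$, and $\|\bGa_\xi(-p)\|_\infty\le1$. Conditionally on the factors and on the innovations of series $2,\dots,N$, the vector $\bgamma$ only shifts the mean of the first series. The divergence from the model with $\bgamma=\bm0$ is thus at most $T\|\bgamma\|_2^2/2\le c_0^2m\log N$. Fano's inequality and \eqref{eq.sep} give the claim.

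\textit{Case (II).} Fix one $\bgamma\in\mathcal G$ and define two models, indexed by a sign. The first column of $\bL$ is $\bl\pm\bd$, and
\[
\var(\bv_t)=\bSi_\pm=\bI\mp(\bl\bd^\top+\bd\bl^\top),\qquad
\bA^{(p)}=\be_1\bm b_\pm^\top,\qquad\bm b_\pm=\ba\pm\mu\bd=\ba\pm\bgamma .
\]
By \eqref{eq.d}, $\|\bSi_\pm-\bI\|_2=\|\bl\|_2\|\bd\|_2\le1/2$ and $\|\bSi_\pm\|_\infty\le1+N\|\bd\|_\infty\le1+k_\xi$. Since $\bxi_t=\bv_t+\be_1\bm b_\pm^\top\bv_{t-p}$, the only non-zero autocovariances are
\[
\bGa_\xi(0)=\bSi_\pm+(\bm b_\pm^\top\bSi_\pm\bm b_\pm)\be_1\be_1^\top,\qquad
\bGa_\xi(-p)=\bGa_\xi(p)^\top=\bSi_\pm\bm b_\pm\be_1^\top .
\]
Hence Assumption~\ref{a4} holds. Using $\bd^\top\bl=\bd^\top\ba=0$ and $\bl^\top\ba=\mu$, we compute
\begin{gather*}
(\bl\pm\bd)(\bl\pm\bd)^\top+\bSi_\pm=\bI+\bl\bl^\top+\bd\bd^\top,\\
\bSi_\pm\bm b_\pm=\ba-\mu\|\bd\|_2^2\,\bl,\qquad
\bm b_\pm^\top\bSi_\pm\bm b_\pm=\|\ba\|_2^2-\mu^2\|\bd\|_2^2 .
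\end{gather*}
None of the right-hand sides depends on the sign. The two Gaussian processes $\{\bx_t\}$ therefore have the same autocovariances, and so the same law. The two values of $\bbeta^{(1)}$ are $2\|\bgamma\|_l$ apart. In one of the two models, any estimator thus errs by at least $\|\bgamma\|_l$ with probability at least $1/2$.

\textit{Case (III).} Let $\bB=\bl\bd^\top+\be_1\ba^\top$. Then $\bB^2=\be_1\bgamma^\top$ and $\bB^3=\bm0$. Consequently, the moving average $\bxi_t=\bv_t+\bB\bv_{t-1}$ is a VAR with
\[
\bA^{(1)}=\bB,\qquad\bA^{(2)}=-\be_1\bgamma^\top .
\]
Its first row consists of $\ba$ at lag one and $-\bgamma$ at lag two. The rows in $I_1$ consist of $\bd$ at lag one. Moreover, $\bGa_\xi(0)=\bI+\|\bd\|_2^2\,\bl\bl^\top+\|\ba\|_2^2\,\be_1\be_1^\top$, so $\|\bGa_\xi(0)\|_\infty\le2$ by \eqref{eq.d}. The observations are
\[
\bx_t=\bL\bof_t^*+\bv_t+\be_1\ba^\top\bv_{t-1},\qquad
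\bof_t^*=\bof_t+(\bd^\top\bv_{t-1},0,\dots,0)^\top .
\]
This is a function of $\bof_1^*,\dots,\bof_T^*$ and $\bv_0,\dots,\bv_T$ that does not involve $\bgamma$. Conditioning on the innovations, we see that the divergence from the model with $\bgamma=\bm0$ is at most
\[
T\|\bd\|_2^2/2\le8c_0^2\,Tm\tau^2/L^2\le8c_0^2\,m\log N .
\]
Fano's inequality and \eqref{eq.sep} again give the claim.

\textit{The remaining assumptions.} Assumptions~\ref{a2} and~\ref{a3} clearly hold in all cases once $M$ is large. Sparsity follows from the bounds on $\ba$, $\bgamma$ and $\bd$. In each model at most two slope matrices are non-zero, and each has spectral norm at most $2$. Only the series in $I_1\cup\{1\}$ have regressors. Those in $I_1$ depend only on $I_0$, and series $1$ depends only on $I_0\cup I_1$. Hence $\A^{3p}=\bm0$ and $\|\A\|_2\le5$, which gives $\|\A^h\|_2\le(5/\rho)^{3p}\rho^h$. Finally, $\|\bI-\sum_h\bA^{(h)}z^h\|_2\le5$ for $|z|=1$, and $\var(\bv_t)\succeq\bI/2$. The spectral density of $\bxi_t$ is therefore at least $\bI/(100\pi)$, and $\var(\bxi_t^v)\succeq\bI/50$.
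\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $\Phi_2(\eta)\to0$, then eventually $\eta\le1/L$, and likewise for $\eta_*$. The lower bounds thus follow from Theorem~\ref{thm.lower} and $\cM^+\subset\cM$. The upper bounds involving $\eta$ are Theorem~\ref{thm.upper}(a) and (b). For $\eta_*$, use Theorem~\ref{thm.upper}(c) if $L(\eps+k_\xi/N)\le\theta$. Otherwise use Theorem~\ref{thm.upper}(a) with $k_\xi=\infty$. Then Assumption~\ref{a4} is void and $\delta=\eps+\theta=\eta_*$.
\end{proof}

\section*{Supplementary Material}
It remains to prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem.conc}]
Choose $m=\lceil C_0\log(NT)\rceil$ with $C_0$ so large that $\rho^m\le(NT)^{-4}$, and set $\tau=1/(m\eps)$. By \eqref{eq.growth}, $m\le CT^b$ and
\[
\tau^{1-\zeta/2}/\eps=m^{(\zeta-2)/2}\eps^{(\zeta-4)/2}\le CT^{[b(3\zeta-8)-(\zeta-4)]/4}.
\]
The exponent is negative. For large $T$ we thus have $m\le T$ and $\tau^{1-\zeta/2}\le\eps/\log^2T$.

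Fix $z,z'$. The average $S(z,z')$ has summands $Y_t=z_{t-h}z'_{t-h'}$ with $0\le h,h'\le p$. By Minkowski's inequality, $\E|z_t|^\zeta\le C$. Let $\psi(y)=\operatorname{sign}(y)\min\{|y|,\tau\}$. We treat $\psi(Y_t)$ and $Y_t-\psi(Y_t)$ separately.

Define $Y_t^{[i]}$ by deleting from both factors of $Y_t$ all innovations dated $t-i$ or earlier. The function $\psi$ is $1$-Lipschitz, so H\"older's inequality gives $\|\psi(Y_t)-\psi(Y_t^{[i]})\|_{L^2}\le C\rho^i$. Since $Y_t^{[i]}$ is independent of $Y_{t-i}$, it follows that $|\cov(\psi(Y_t),\psi(Y_{t-i}))|\le C\rho^i$. A sum of at most $m$ consecutive terms $\psi(Y_t)$ therefore has variance at most $Cm$. The same holds for $\psi(Y_t^{[m]})$, because $m\rho^m\le C$.

Cut the summation range into consecutive blocks of length $m$, the last one possibly shorter. The centered block sums of $\psi(Y_t^{[m]})$ are bounded by $2m\tau=2/\eps$, and their variances add up to at most $CT$. The odd-numbered ones are independent, and so are the even-numbered ones. Bernstein's inequality, applied to both groups, gives
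\[
P\Big(\Big|\sum_t\big[\psi(Y_t^{[m]})-\E\psi(Y_t^{[m]})\big]\Big|>2C_2T\eps\Big)
\le4\exp\Big(-\frac{C_2^2T\eps^2}{2C+4C_2/3}\Big)\le4N^{-4}
\]
for a large constant $C_2$. By Markov's inequality, replacing $Y_t^{[m]}$ by $Y_t$ changes the centered average by more than $\eps$ with probability at most $C\rho^m/\eps\le CN^{-4}$. There are at most $CN^2$ pairs. Hence w.h.p.\ all centered averages of $\psi(Y_t)$ are at most $C\eps$ in absolute value.

For the remainder we use $|y-\psi(y)|\le\tau^{1-\zeta/2}|y|^{\zeta/2}$. It shows that $\E|Y_t-\psi(Y_t)|\le C\eps$. By the Cauchy--Schwarz inequality, the sample average of $|Y_t-\psi(Y_t)|$ is at most
\[
\frac{C\eps}{\log^2T}\Big(\frac1T\sum_{t=1}^T|z_t|^\zeta\Big)^{1/2}\Big(\frac1T\sum_{t=1}^T|z'_t|^\zeta\Big)^{1/2}\le C\eps\,g(z)g(z').
\]
This proves the first assertion. If $N\le T^a$, then $\tau\ge c\sqrt T/\log^{3/2}T$. For $\zeta>4(1+a)$ we obtain
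\[
P\Big(\max_{z\in\mathcal Z}\max_{1\le t\le T}z_t^2>\tau\Big)\le CNT\tau^{-\zeta/2}\to0 .
\]
So w.h.p.\ all sample remainders vanish, which proves the second assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.re}]
We combine a conditional small-ball bound, as in \citet{sim}, with Maurey's argument, as in \citet{ol} and \citet{lm}. Let $\bG=n^{-1}\sum_t\bxi^v_{t-1}(\bxi^v_{t-1})^\top$.

Write $\bxi_t^v=\A^h\bxi^v_{t-h}+\bm y_t$, where $\bm y_t$ is centered and depends only on $\bv_{t-h+1},\dots,\bv_t$. Since $\|\var(\A^h\bxi^v_{t-h})\|_2\le C\rho^{2h}$, we can fix a constant $h$ with $\var(\bm y_t)\succeq\bI/(2M)$. For a unit vector $\bm w$ and a real number $x$, the variable $X=(x+\bm w^\top\bm y_t)^2$ satisfies
\[
\E X\ge x^2+1/(2M),\qquad\E X^2\le C(x^4+1)\le C(\E X)^2 .
\]
By the Paley--Zygmund inequality, the event $(\bm w^\top\bxi_t^v)^2\ge1/(4M)$ thus has conditional probability at least $c$, given the innovations up to time $t-h$. Apply the Azuma--Hoeffding inequality to the indicators of these events at $\lfloor n/h\rfloor$ time points spaced $h$ apart. This yields constants $c_2,c_3>0$ such that
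\[
P(\bm w^\top\bG\bm w<4c_2)\le e^{-c_3T}\qquad\text{for every unit vector }\bm w .
\]

Let $m=\lfloor c_4T/\log N\rfloor$, which tends to infinity. The unit vectors with at most $m$ non-zero entries have a $\sqrt{c_2}/N$-net with at most $\exp(Cm\log N)$ points. For small $c_4$, a union bound shows that w.h.p.\ $\bm w^\top\bG\bm w\ge4c_2$ on this net. Since $\E\operatorname{tr}\bG\le CN$, we also have $\|\bG^{1/2}\|_2\le N$ w.h.p. The triangle inequality now gives $\|\bG^{1/2}\bm w\|_2\ge\sqrt{c_2}$ for all $m$-sparse unit vectors. In other words, $\bH=\bG-c_2\bI$ satisfies $\bm w^\top\bH\bm w\ge0$ for all $m$-sparse $\bm w$. In addition, $H_{ii}\le Cg_i^2$ by \eqref{eq.basic}.

Fix a sample with these two properties, and let $\bD\ne\bm0$. Let $\bm w$ be the average of $m$ independent random vectors, each equal to $\|\bD\|_g\operatorname{sign}(\Delta_i)\be_i/g_i$ with probability $\pi_i=g_i|\Delta_i|/\|\bD\|_g$. Each of them has mean $\bD$, and $\bm w$ is $m$-sparse. Taking expectations over this auxiliary randomness,
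\[
0\le\E\,\bm w^\top\bH\bm w=\Big(1-\frac1m\Big)\bD^\top\bH\bD+\frac{\|\bD\|_g^2}{m}\sum_i\pi_i\frac{H_{ii}}{g_i^2}.
\]
Hence $\bD^\top\bG\bD\ge c_2\|\bD\|_2^2-C\|\bD\|_g^2/(m-1)$. Since $1/(m-1)\le C\eps^2$, the lemma follows.
\end{proof}

\end{document}
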